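# Hardness and approximation of the $p$-Center problem under Pressure when the fire spreads

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $p$-Center problems under Pressure of Demange, Haddad and Murat, a fire breaks out on an unknown vertex and stays there while everybody walks to a shelter. We ask what can be computed when the fire spreads, at $\sigma$ times the walking speed. The answer is a square law. If $p$ shelters can evacuate the graph within time $R$ from every fire of speed $\sigma$, then we find in polynomial time $p$ shelters that evacuate it within time $8R$ from every fire of speed $\sigma^2/24$. This holds for all graphs and all edge lengths. Up to the constant, this speed is best possible. For $\sigma\le1/20$, withstanding the speed $16\sigma^2$ is NP-hard, even with unit lengths, no time limit and $\Omega(p\log n)$ shelters. The same threshold governs, unconditionally, the min–max relation given in the static model by minimal articulation components. On planar graphs whose edges are shortest paths the square disappears: we find $(1+\varepsilon)p$ shelters that withstand the speed $\sigma/15$.

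## 1. Introduction

Demange, Haddad and Murat (2018, 2020) model a landscape as a connected graph $G=(V,E,L)$ with $n\ge2$ zones and positive rational edge lengths $\ell_{uv}$. We write $d$ for the shortest path distance and $r(C)=\max_v d(v,C)$ for the radius of a set $C\subseteq V$. The *uniform case* is the case where all lengths are 1.

In their model, at most $p$ shelters are built, and then one vertex catches fire and becomes impassable. The people on that vertex are under pressure and may start in any direction. The problem `Min PpCP` minimizes the expected evacuation radius. Its robust version (Demange, Gabrel, Haddad and Murat, 2020) minimizes the worst one.

The model assumes that the evacuation ends before the fire reaches a second zone. Without this assumption, a detour is useful only if it can be completed ahead of the fire. This suggests the following question.

> Suppose that some $p$ shelters save everybody from a fire of speed $\sigma$, wherever it starts. Against how fast a fire can we place $p$ shelters in polynomial time?

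One might expect to lose only a constant factor in speed. We show that the answer is $\Theta(\sigma^2)$.

Section 2 defines the problem. Section 3 proves the hardness result, and Section 4 gives the matching algorithm and treats planar graphs. Table 1 collects the results.

| Instances | Shelters | Speed withstood | Result | Reference |
|---|---|---|---|---|
| Uniform, $\sigma\le 1/20$ | $(1+c\ln n)p$ | $16\sigma^2$ | feasibility is NP-hard | Th. 1 |
| Any | $p$ | $\sigma^2/24$ | worst radius within a factor $8$ | Th. 2, Cor. 1 |
| Lengths in $[\ell,2\ell]$ | $p$ | $\sigma^2/216$ | expected radius within a factor $40/\sigma$ | Cor. 3 |
| Planar, edges are shortest paths | $(1+\varepsilon)p$ | $\sigma/15$ | feasibility in polynomial time | Th. 3 |

*Table 1. Each line compares with the best $p$ shelters for the speed $\sigma$.*

## 2. The $p$-Center problem under Pressure with a spreading fire

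### 2.1. Definition of the problem

Let $\sigma\in[0,1]$ be rational. In scenario $s$, the fire starts on $s$ at time $0$ and reaches the vertex $z$ at time $d(s,z)/\sigma$. A shelter protects those already inside, but cannot be entered once its zone has burned.

A *trip* is a walk together with a departure time, travelled at unit speed. We write $t(z)$ for the time of a visit to $z$; a condition on $t(z)$ applies to every visit. A trip starting outside $s$ is *$\sigma$-safe* for $s$ if it avoids $s$ and
$$\sigma\, t(z)\le d(s,z)\quad\text{throughout.}\tag{1}$$
For $\sigma>0$ and a nonnegative departure time, (1) already forces the trip to avoid $s$.

Given $C\subseteq V$, the evacuation time $r^s_\sigma(C,v)$ is defined as follows.

1. If $v\ne s$, it is the earliest time at which a $\sigma$-safe trip leaving $v$ at time $0$ can reach $C$.
2. If $v=s\in C$, it is $0$.
3. If $v=s\notin C$, it is the maximum, over the neighbors $u$ of $s$, of the earliest time at which a $\sigma$-safe trip leaving $u$ at time $\ell_{su}$ can reach $C$.

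The value is $+\infty$ when a required trip does not exist. Arriving earlier never hurts, so these values are computed by Dijkstra's algorithm, discarding the vertices that are reached too late. The *evacuation radius* and the *probabilistic radius* are
$$r^s_\sigma(C)=\max_v r^s_\sigma(C,v),\qquad \mathbb E_\sigma(C)=\frac1n\sum_s r^s_\sigma(C).$$
For $\sigma=0$ these are exactly the quantities of `Min PpCP`.

The set $C$ is *$(\sigma,R)$-feasible* if $r^s_\sigma(C)\le R$ for all $s$. It is *$\sigma$-feasible* if all these radii are finite. We denote the minimum sizes of such sets by $p_\sigma(G,R)$ and $p_\sigma(G)$. Feasibility is preserved when $\sigma$ decreases.

**Example 1.** On a uniform cycle, any two shelters are $0$-feasible. Suppose that the shelters $a,b$ are adjacent and that $a$ ignites. The other neighbor of $a$ must walk $n-2$ edges to $b$, while the fire has only one edge to cover. Hence $\{a,b\}$ is not $\sigma$-feasible if $\sigma>1/(n-2)$.

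### 2.2. Related work

The closest work is that of Demange, Haddad and Murat (2020), on the case $\sigma=0$. They characterize the feasible solutions and exclude ratios below $56/55$ on subgrids. They also obtain the ratio $4\overline{\deg}(G)+2$ for lengths in $[\ell,2\ell]$, where $\overline{\deg}(G)$ is the average degree.

Fault-tolerant center problems (Chaudhuri, Garg and Ravi, 1998) let facilities fail but keep the metric. If the scenarios carry unrelated metrics, three scenarios already exclude every finite ratio (Chakrabarty, Conroy and Sarkar, 2025). Spreading fires are central to the Firefighter problem (Finbow and MacGillivray, 2009), where the source is known and the aim is containment. To our knowledge, the question of Section 1 has not been considered.

We borrow several ideas. Comparing with an optimum that faces a faster fire is speed augmentation in the sense of Kalyanasundaram and Pruhs (2000). Bounding the optimum by greedily chosen disjoint regions goes back to Hochbaum and Shmoys (1985), and Plesník (1987) made such choices in an order of priority. Condition (1) has the form of the cone condition for John domains, and the cones in (5) below are those of Ekeland's variational principle. The planar result uses the local search theorem of Mustafa and Ray (2010), together with a contraction of Voronoi cells as in Cohen-Addad, Klein and Mathieu (2019).

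### 2.3. Feasible solutions

For $v\ne s$, the *escape region* of the pair $(s,v)$ is the set of vertices reachable by a $\sigma$-safe trip for $s$ that leaves $v$ at time $0$. Let $\nu_\sigma(G)$ be the maximum number of pairwise disjoint escape regions. A $\sigma$-feasible set meets every escape region, so
$$\nu_\sigma(G)\le p_\sigma(G).$$

For $\sigma=0$, the escape regions are the components of the graphs $G\setminus\{s\}$. Demange, Haddad and Murat (2020) prove that the minimal articulation components are disjoint, and that $C$ is $0$-feasible exactly when it meets all of them and $|C|\ge2$. It follows that $p_0=\max(2,\nu_0)$. Theorem 1 and Corollary 2 determine what remains of this relation when $\sigma>0$.

From now on $\sigma>0$, and we write $\kappa=1/\sigma$. The next lemma accounts for the first step taken under pressure.

**Lemma 1.** *Suppose that for all $v\ne s$ some trip leaves $v$ at time $0$, ends in $C$ and satisfies $t(z)\le\lambda d(s,z)$. In the uniform case, $C$ is $\frac1{\lambda+1}$-feasible. If every edge is a shortest path between its ends, $C$ is $\frac1{2\lambda+1}$-feasible.*

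**Proof.** Take the given trip from a neighbor $u$ of $s$ and delay it by $\ell_{su}$. Let $z$ be a vertex of the trip. In the first case, $\ell_{su}=1\le d(s,z)$. In the second, $\ell_{su}=d(s,u)\le d(s,z)+t(z)\le(\lambda+1)d(s,z)$. ∎

## 3. Hardness result

In this section $\sigma\le1/20$ is fixed. We set
$$m=\lfloor(\kappa-2)/3\rfloor,\qquad J=\lceil\log_2m\rceil .$$
Since $m>(\kappa-5)/3\ge\kappa/4$, we have
$$3m+2\le\kappa\qquad\text{and}\qquad 16\sigma^2\ge1/m^2.\tag{2}$$

### 3.1. Outline of the proof

We reduce from `Min Set Cover`. Each element is linked to each set containing it by a long corridor. Along the corridors there are quick exits towards a constant number of gates. Shelters on the gates save almost everybody in almost every scenario.

The gates lie close to a common hub. When the hub ignites, a person who starts near an exit can still use it. A person who starts on an element reaches every gate too late, even if the fire is much slower. That person needs a shelter on one of the corridors, and this encodes the cover.

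### 3.2. The transformation and its properties

Let $(U,\mathcal S)$ be an instance of `Min Set Cover` with nonempty sets whose union is $U$.

**Transformation 1.** Build an edge-weighted graph $H$ as follows.

1. Create a *hub* $o$. For $0\le j\le J$, join it to two *gates* $g_j,g'_j$ by edges of length $2^j$. Let $B$ consist of the hub and the gates, so that $|B|=2J+3$.
2. For $e\in U$, create a vertex $v_e$ joined to $o$ by an edge of length $m$. For $S\in\mathcal S$, create a vertex $x_S$.
3. For each incidence $e\in S$, create a path from $v_e$ to $x_S$ with new internal vertices, called a *corridor*. Its vertices other than $v_e$ are *stations*. The *position* of a station is its distance from $v_e$ along the corridor. For $0\le j<J$, there are $m$ stations of *level* $j$, at positions $(m+i)m2^j$ for $0\le i<m$. The last station, $x_S$, has level $J$ and position $m^22^J$.
4. Join each station of level $j$ to $g_j$ and to $g'_j$ by edges of length $m2^j$, called *ramps*.

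The uniform graph $G$ is obtained by subdividing every edge of $H$ into edges of length 1.

As $\sigma$ is fixed, the size of $G$ is linear in $\sum_S|S|$. The corridor edge following a station of level $j<J$ has length $m2^j$.

For a vertex $y$ of $H$, let $\mu(y)$ be the length of the shortest edge of $H$ at $y$. Then $\mu(g_j)=\mu(g_j')=2^j$ and $\mu(v_e)=m$. A station of level $j$ has $\mu=m2^j$, except for the first one of a level $j\ge1$, which has $\mu=m2^{j-1}$. So every station $y$ satisfies
$$\mu(y)\ge m\qquad\text{and}\qquad\operatorname{position}(y)\le2m\,\mu(y).\tag{3}$$

Call an oriented path $P$ of $H$ *$\lambda$-controlled* if, for every vertex $y$ of $H$ on $P$, the part of $P$ up to $y$ has length at most $\lambda\mu(y)$. We identify $P$ with its subdivision. The following lemma handles all scenarios at once.

**Lemma 2.** *Let $\lambda\geq1$, let $P$ be $\lambda$-controlled, let $v$ be a vertex of $G$ on $P$, and let $s\neq v$. One of the two trips that leave $v$ at time $0$ and follow $P$ to an end satisfies $t(z)\le\lambda d(s,z)$.*

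**Proof.** Let $d_P$ be the distance along $P$. We first show that $d_P\le\lambda d$ on $P$. A shortest path between two vertices of $P$ consists of edges of $P$ and of excursions, which share only their two ends with $P$. The ends $y,y'$ of an excursion are vertices of $H$; say $y'$ comes later on $P$. The excursion contains a whole edge of $H$ at $y'$, so its length is at least $\mu(y')\ge d_P(y,y')/\lambda$. Summing over the pieces gives the inequality.

Now suppose that both trips fail, at $z$ and at $z'$. Then
$$d_P(z,z')=d_P(v,z)+d_P(v,z')>\lambda d(s,z)+\lambda d(s,z')\ge\lambda d(z,z'),$$
a contradiction. ∎

### 3.3. Relations between shelters and set covers

**Lemma 3.** *If $\mathcal S'\subseteq\mathcal S$ is a cover, then $C=B\cup\{x_S:S\in\mathcal S'\}$ is $\sigma$-feasible in $G$.*

**Proof.** By (2) and Lemmas 1 and 2, it suffices to cover all edges of $H$ by $(3m+1)$-controlled paths with both ends in $C$. We use three kinds of paths.

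(a) The edge from $o$ to a gate is $1$-controlled.

(b) Let $y,y'$ be consecutive stations of a corridor, of levels $j\le j'$. Consider the paths $(g_j,y,y',g'_{j'})$ and $(g'_j,y,y',g_{j'})$. Their length up to $y$ is $m2^j\le2\mu(y)$, and up to $y'$ it is $2m2^j=2\mu(y')$. Their total length is at most $3m2^{j'}$. So they are $3m$-controlled. These paths cover all ramps and all edges between stations.

(c) For $e\in U$, choose $S\in\mathcal S'$ containing $e$, and let $Q_e$ be the corridor from $v_e$ to $x_S$. Consider $Q_e$ preceded by $(o,v_e)$. Consider also $Q_e$ preceded by $(g_0,y,v_e)$, for the first station $y$ of each other corridor at $v_e$. The prefix has length at most $(m+1)m$, and every vertex of $H$ on the path except the first has $\mu\ge m$. By (3), these paths are $(3m+1)$-controlled. They cover all edges at $v_e$. ∎

**Lemma 4.** *From a $16\sigma^2$-feasible set $C$ of $G$ one obtains, in polynomial time, a cover of size at most $|C|$.*

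**Proof.** Label each vertex outside $B$ with a member of $\mathcal S$. The vertex $v_e$ and the vertices subdividing $ov_e$ get some set containing $e$. The remaining vertices of the corridors ending at $x_S$, and the vertices subdividing the ramps of their stations, get $S$.

Fix $e\in U$ and put $O=B\cup\{v_{e'}:e'\ne e\}$. Let $K$ be the component of $v_e$ in $G\setminus O$. Every label in $K$ contains $e$. Inside $K$, the distance from $v_e$ to a station is at least its position: either the station is reached directly along its corridor, or some $x_S$ is reached first.

Consider scenario $o$ and a $16\sigma^2$-safe trip leaving $v_e$ at time $0$. By (2), it satisfies $t(z)\le m^2d(o,z)$. Suppose that it meets $O$, first at $z$. Then $z\ne o$, and two cases remain.

- If $z\in\{g_j,g'_j\}$, the trip has come by a ramp from a station of level $j$. Then $t(z)>m^22^j\ge m^2d(o,z)$.
- If $z=v_{e'}$, the trip has crossed two whole corridors. Then $t(z)\ge2m^22^J>m^3\ge m^2d(o,z)$.

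Both are impossible, so the trip stays in $K$. Hence $C$ meets $K$, and the labels of $C\setminus B$ cover $U$. ∎

### 3.4. The theorem

We use the following result of Raz and Safra (1997). There is a constant $c_0>0$ such that approximating `Min Set Cover` within $c_0\ln N$ is NP-hard, where $N$ is the size of the instance.

**Theorem 1.** *There is a constant $c>0$ such that the following holds for every fixed $\sigma\in(0,1/20]$, in the uniform case.*

*(i) Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm, given $G$ and $p\ge p_\sigma(G)$, always returns a $16\sigma^2$-feasible set of at most $(1+c\ln n)p$ vertices.*

*(ii) For every $k$ there is a graph $G$ with $\nu_\sigma(G)\le2J+4$ and $p_{16\sigma^2}(G)\ge k$.*

**Proof.** (i) Take $c=c_0/5$ and suppose that such an algorithm exists. Let $k^*$ be the optimum of a set cover instance. By enumeration we may assume that $k^*\ge|B|$ and that $N$ is large. Then $n\le N^2$, and $p_\sigma(G)\le2k^*$ by Lemma 3.

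Run the algorithm, within its time bound, for $p=1,\dots,n$, and keep the smallest $16\sigma^2$-feasible output. Lemma 4 gives a cover of size at most
$$2(1+2c\ln N)k^*\le c_0k^*\ln N.$$
Hence $\mathrm P=\mathrm{NP}$.

(ii) Let $U$ consist of the $k$-subsets of $\{1,\dots,2k-1\}$, and let $S_i=\{I\in U:i\in I\}$ for $1\le i\le 2k-1$. The covers are exactly the subfamilies with at least $k$ members. Lemma 4 gives $p_{16\sigma^2}(G)\ge k$.

By Lemma 3, an escape region for $\sigma$ that avoids $B$ meets every set of $k$ vertices $x_{S_i}$. It therefore contains at least $k$ of these $2k-1$ vertices. Any two such regions intersect, so $\nu_\sigma(G)\le|B|+1$. ∎

In particular, unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm achieves a finite ratio at the speed $16\sigma^2$, for either the worst or the probabilistic radius.

## 4. Approximation results

Lengths are now arbitrary. Fix $\sigma\in(0,1]$ and a finite time limit $R>0$, and put
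$$\Lambda=\kappa(\kappa+1)\ge2,\qquad\beta_s(z)=\min\{\kappa\, d(s,z),R\}.$$
For a pair $q=(s,v)$ with $v\ne s$, a trip is *admissible* if it leaves $v$ at time $0$ and satisfies $t(z)\le\beta_s(z)$. The *region* $A_q$ is the set of vertices visited by admissible trips. Every $(\sigma,R)$-feasible set meets $A_q$. We call $b_q=\beta_s(v)$ the *scale* of $q$.

On an admissible trip, $d(s,v)\le d(s,z)+t(z)\le(\kappa+1)d(s,z)$. Therefore
$$b_q\le\Lambda\, d(s,z)\qquad\text{for all }z\in A_q.\tag{4}$$
This inequality is the source of the square.

A trip is *good* for $s$ if it ends by time $8R$ and satisfies $t(z)\le12\Lambda\, d(s,z)$. Since $12\Lambda\le24\kappa^2$, good trips are $\sigma^2/24$-safe.

We will select disjoint regions and open one shelter in each. The difficulty is that a person whose region meets a selected one arrives there late, and may be fleeing a different fire. We must join trips together without losing a new factor $\kappa$ at each junction.

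### 4.1. Joining trips

A pair $q=(s,v)$ is *terminal* if $\beta_s(z)\le2b_q$ for all $z\in A_q$. An *approach* for a terminal pair $q$ is a trip that ends in $A_q$ by time $\min\{4b_q,3R\}$ and satisfies $t(z)\le(2\Lambda+\kappa)d(s,z)$.

**Lemma 5.** *Let $u\neq s$ and $0\le\tau\le\beta_s(u)$. There is a terminal pair $q=(s,v)$ such that every $w\in A_q$ is the end of an approach for $q$ leaving $u$ at time $\tau$.*

**Proof.** We maintain a trip that ends at a vertex $v$ by time $2b_q$, where $q=(s,v)$. Initially $v=u$. If the trip is continued along the walk of an admissible trip for $q$, then (4) gives, on the new part,
$$t(z)\le2b_q+\beta_s(z)\le(2\Lambda+\kappa)d(s,z).$$

If $q$ is not terminal, continue in this way to some $v'\in A_q$ with $\beta_s(v')>2b_q$. The arrival time is at most $2b_q+\beta_s(v')\le2\beta_s(v')$, so we can replace $v$ by $v'$. The scale strictly increases, so the process stops at a terminal pair $q$. One last continuation reaches any $w\in A_q$ by time $2b_q+\beta_s(w)\le\min\{4b_q,3R\}$. ∎

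We say that $C$ *serves* a terminal pair $q=(s,v)$ if, for some $w\in A_q$, every approach ending at $w$ extends to a good trip for $s$ that ends in $C$.

Let $X\subseteq V$ be nonempty and put $h=d(\cdot,X)$. A pair $q=(s,v)$ is *$X$-trapped* if
$$h(z)-h(s)>\tfrac12d(s,z)\qquad\text{for all }z\in A_q.\tag{5}$$
Informally, the whole region lies behind the fire as seen from $X$. In particular, $A_q$ avoids $X$. If $q$ is not $X$-trapped, a vertex $w\in A_q$ violating (5) is called an *outlet*.

**Lemma 6.** *Let $w$ be an outlet of $q=(s,v)$. Every vertex $z$ on a shortest path from $w$ to $X$ satisfies*
$$d(s,w)\le4d(s,z)\qquad\text{and}\qquad d(w,z)\le3d(s,z).$$
*If $q$ is terminal, an approach ending at $w$ followed by this path satisfies $t(z)\le12\Lambda\, d(s,z)$.*

**Proof.** Put $D=d(s,w)$ and $a=d(w,z)$. Then $d(s,z)\ge D-a$. Since $h(z)=h(w)-a$, we also have
$$d(s,z)\ge h(s)-h(z)\ge a-D/2.$$
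Adding the two bounds gives $D\le4d(s,z)$. The second bound then gives $a\le3d(s,z)$. Finally,
$$t(z)\le(2\Lambda+\kappa)D+a\le(8\Lambda+4\kappa+3)d(s,z)\le12\Lambda\, d(s,z).\qquad∎$$

Trapped pairs will be selected in order of their *rank*,
$$\operatorname{rk}_X(s,v)=h(s)+\frac{b_{(s,v)}}{3\Lambda}.$$
By (4) and (5), every $X$-trapped pair $q$ satisfies
$$h(z)>\operatorname{rk}_X(q)+\frac{b_q}{6\Lambda}\qquad\text{for all }z\in A_q.\tag{6}$$

**Lemma 7.** *Let $q=(s,v)$ and $q'=(s',v')$ be terminal pairs whose regions meet. Suppose that $q'$ is $X$-trapped and that $\operatorname{rk}_X(q')\ge\operatorname{rk}_X(q)$. Then every set containing $v'$ serves $q$.*

**Proof.** Take $w\in A_q\cap A_{q'}$. An admissible trip for $q'$ from $v'$ to $w$ stays in $A_{q'}$, and its length is at most $\beta_{s'}(w)\le\min\{2b_{q'},R\}$.

Extend an approach for $q$ ending at $w$ by walking this trip backwards. Each new vertex $z$ is reached by time $\min\{4b_q+2b_{q'},4R\}$. By (6) applied to $q'$,
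$$d(s,z)\ge h(z)-h(s)>\operatorname{rk}_X(q)+\frac{b_{q'}}{6\Lambda}-h(s)=\frac{4b_q+2b_{q'}}{12\Lambda}.$$
So the extended trip is good. ∎

### 4.2. The algorithm

For a family $\mathcal Q$ of terminal pairs, the procedure $\mathrm{Greedy}(\mathcal Q,X)$ scans the $X$-trapped members of $\mathcal Q$ by non-increasing $\operatorname{rk}_X$. It keeps a pair when its region is disjoint from the regions of all pairs kept so far.

The vertices of $X$ must be shelters too. To avoid paying extra for them, we would like $X$ to lie inside an optimal solution. We therefore cut the graph into cells, and guess one optimal shelter in each cell independently.

**Algorithm 1.**

1. Let $Z$ be the set of vertices $s$ that have a neighbor $u$ with $\ell_{su}>\beta_s(u)$.
2. Choose a maximal set $\{c_1,\dots,c_k\}$ of vertices at distance more than $4R$ from each other and from $Z$. Put $Y_0=Z$, $Y_i=\{c_i\}$ for $i\geq1$, and $Y=\bigcup_iY_i$. The index $0$ is dropped if $Z=\emptyset$.
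3. Assign every vertex to a nearest $Y_i$. This partitions $V$ into *cells* $V_i$.
4. Call a terminal pair *outer* if its rank $\operatorname{rk}_Y$ exceeds $3R/2$, and *inner* otherwise. Let $F=\mathrm{Greedy}(\text{outer pairs},Y)$.
5. Let $\mathcal Q_i$ be the family of inner pairs $q=(s,v)$ such that $s\in V_i$, $A_q\subseteq V_i$, and $A_q$ meets no region of $F$.
6. The only *candidate* for cell $0$ is $Z$. The candidates for cell $i\ge1$ are the singletons $\{x\}$ with $d(x,c_i)\le R$. For each candidate $X$, compute $F_i(X)=\mathrm{Greedy}(\mathcal Q_i,X)$. Let $X_i$ be a candidate minimizing $|F_i(X)|$.
7. Return the set $C$ formed by $\bigcup_iX_i$ and the vertices $v$ of the pairs $(s,v)$ in $F\cup\bigcup_iF_i(X_i)$.

**Theorem 2.** *For every edge-weighted graph $G$, every $\sigma\in(0,1]$ and every $R>0$, Algorithm 1 runs in polynomial time and returns a $(\sigma^2/24,\,8R)$-feasible set of at most $p_\sigma(G,R)$ vertices.*

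**Proof.** There are fewer than $n^2$ pairs, and each region is found by one shortest path computation. So the running time is polynomial.

**Claim 1.** *$|C|\le|C^*|$ for every $(\sigma,R)$-feasible set $C^*$.*

We have $Z\subseteq C^*$: otherwise, for some $s\in Z$, the first step taken under pressure from $s$ would already arrive too late. Also $r(C^*)\le R$. So every cell $i$ has a candidate $X_i^*\subseteq C^*$. Moreover $X_i^*\subseteq V_i$, because the sets $Y_i$ are more than $4R$ apart.

We check that the sets $X_i^*$, the regions of $F$ and the regions of the families $F_i(X^*_i)$ are pairwise disjoint.

- The regions of $F$ are mutually disjoint. By (6), they are at distance more than $3R/2$ from $Y$, so they avoid all the $X_i^*$.
- The regions of $F_i(X_i^*)$ are mutually disjoint, lie in $V_i$ and avoid the regions of $F$. Their pairs are $X_i^*$-trapped, so they also avoid $X_i^*$.

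Every region meets $C^*$. All candidates of a cell have the same size, so the choice of $X_i$ gives
$$|C^*|\ge|F|+\sum_i\bigl(|X_i^*|+|F_i(X_i^*)|\bigr)\ge|F|+\sum_i\bigl(|X_i|+|F_i(X_i)|\bigr)\ge|C|.$$

**Claim 2.** *$C$ serves every terminal pair $q=(s,v)$.*

By maximality, every vertex is within $4R$ of $Y$. The *home route* of a vertex $w\in V_j$ has two legs. The first is a shortest path from $w$ to $Y_j$, which is also a shortest path to $Y$. The second is a shortest path from $c_j$ to $X_j$, and is empty if $j=0$.

A home route ends in $C$ and has length at most $5R$. So an approach followed by a home route ends by time $8R$. As $12\Lambda\ge24$, such a trip satisfies $t(z)\le12\Lambda\,d(s,z)$ at every vertex with $d(s,z)\ge R/3$.

*Case 1: $q$ is outer and $Y$-trapped.* The region $A_q$ meets the region of a pair of $F$ whose rank is no smaller, possibly $q$ itself. Lemma 7 applies with $X=Y$.

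*Case 2: $q$ is outer and not $Y$-trapped.* Follow the home route of an outlet. Lemma 6 handles the first leg. Since $b_q\le R$, we have
$$d(s,Y)=\operatorname{rk}_Y(q)-\frac{b_q}{3\Lambda}>\frac{3R}2-\frac R6=\frac{4R}3.$$
The second leg stays within $R$ of $Y$, hence at distance more than $R/3$ from $s$.

In the remaining cases $q$ is inner. Let $V_i$ be the cell of $s$, so that $d(s,Y_i)\le3R/2$.

*Case 3: $A_q$ contains a vertex $w\in V_j$ with $j\ne i$.* Follow the home route of $w$. On the first leg, $d(z,Y_i)\ge d(z,Y_j)$ and the sum of these two distances exceeds $4R$, so $d(z,Y_i)>2R$. On the second leg, $d(z,Y_i)>3R$. Hence $d(s,z)>R/2$ on the whole route.

*Case 4: $A_q$ meets the region of a pair of $F$.* That pair is $Y$-trapped and outer, so its rank is larger than that of $q$. Lemma 7 applies with $X=Y$.

*Case 5: $q\in\mathcal Q_i$.* If $q$ is $X_i$-trapped, then $A_q$ meets the region of a pair of $F_i(X_i)$ whose rank $\operatorname{rk}_{X_i}$ is no smaller. Lemma 7 applies with $X=X_i$. Otherwise $q$ has an outlet $w\in V_i$ with respect to $X_i$. Since $d(w,X_i)\le5R$, Lemma 6 gives a good trip.

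This proves Claim 2.

Finally, fix a scenario $s$. A person on $u\ne s$ starts at time $0\le\beta_s(u)$. If $s\notin C$, then $s\notin Z$, so a person on $s$ reaches any neighbor $u$ at time $\ell_{su}\le\beta_s(u)$. In both cases, Lemma 5 and Claim 2 give a good trip to $C$. ∎

### 4.3. Consequences for the worst and the probabilistic radius

A $\sigma$-safe trip ends by time $\kappa\operatorname{diam}(G)$. For any $R$ at least this large, the regions $A_q$ are therefore the escape regions, and $p_\sigma(G,R)=p_\sigma(G)$.

**Corollary 1.** *Given $p\ge p_\sigma(G)$, one finds in polynomial time a set $C$ with $|C|\le p$ and*
$$\max_sr^s_{\sigma^2/24}(C)\le8\min_{|C^*|\le p}\max_sr^s_\sigma(C^*).$$

**Proof.** We may assume that $p<n$ and that the lengths are integers. The minimum on the right is then a positive integer $R^*\le\kappa\operatorname{diam}(G)$. Algorithm 1 returns at most $p$ vertices for every $R\ge R^*$.

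By binary search, find an integer $R\geq1$ for which it returns at most $p$ vertices, such that either $R=1$ or it returns more than $p$ vertices for $R-1$. Then $R\le R^*$. ∎

**Corollary 2.** *In the uniform case, $p_{\sigma^2/24}(G)\le\nu_\sigma(G)+1$.*

**Proof.** Take $R=\kappa\operatorname{diam}(G)$. Then $Z=\emptyset$ and there is a single cell. The output consists of one candidate vertex and one vertex in each of some pairwise disjoint escape regions. ∎

By Theorem 1(ii), no function of $\nu_\sigma$ bounds $p_{16\sigma^2}$ when $\sigma\le1/20$. So the square law is also a combinatorial fact, independent of complexity assumptions.

**Corollary 3.** *Suppose that the lengths lie in $[\ell,2\ell]$. Given $p\ge p_\sigma(G)$, one finds in polynomial time a set $C$ with $|C|\le p$ and*
$$\mathbb E_{\sigma^2/216}(C)\le\frac{40}\sigma\min_{|C^*|\le p}\mathbb E_\sigma(C^*).$$
*The same set $C$ satisfies this bound for every probability distribution on the scenarios.*

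**Proof.** Assume $p<n$. Let $C^*$ be any $\sigma$-feasible set of at most $p$ vertices, and put $r=r(C^*)\ge\ell$. We show that $C^*$ is $(\sigma/3,5\kappa r)$-feasible.

Consider a $\sigma$-safe evacuation trip to $C^*$ in scenario $s$. If it stays at distance less than $2r$ from $s$, it ends by time $2\kappa r$. Otherwise, cut it at its first vertex $w$ with $d(s,w)\ge2r$. All edges have length at most $2r$, so $t(w)\le2\kappa r+2r$.

Continue from $w$ to a nearest shelter, which is reached by time $(2\kappa+3)r\le5\kappa r$. On this last part,
$$d(s,z)\ge d(s,w)-r\ge\max\{d(s,w)/2,\,r\}.$$
Therefore $t(z)\le\kappa d(s,w)+r\le3\kappa\,d(s,z)$, as required.

Corollary 1 for the speed $\sigma/3$ now gives a set $C$ with $r^s_{\sigma^2/216}(C)\le40\kappa r$ for all $s$. Since $r\le r^s_\sigma(C^*)$ for all $s$, taking expectations completes the proof. ∎

### 4.4. Planar graphs

The graphs of Section 3 are far from planar, whereas landscapes usually are planar. We now show that this makes a difference, for graphs in which every edge is a shortest path between its ends. That condition holds in particular for lengths in $[\ell,2\ell]$.

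A family $\mathcal A$ of subsets of $V$ satisfies the *locality condition* if the following holds. For all disjoint $W_1,W_2\subseteq V$, there is a planar bipartite graph with sides $W_1,W_2$ such that every member of $\mathcal A$ meeting both sides contains both ends of some edge. Mustafa and Ray (2010) prove that, under this condition and for fixed $\varepsilon>0$, local search finds in polynomial time a hitting set of $\mathcal A$ whose size is within $1+\varepsilon$ of the minimum.

**Theorem 3.** *Fix $\varepsilon>0$. Given $\sigma\in(0,1]$ and a planar graph $G$ whose edges are shortest paths, one finds in polynomial time a $\sigma/15$-feasible set of at most $(1+\varepsilon)p_\sigma(G)$ vertices.*

**Proof.** Take $R=\kappa\operatorname{diam}(G)$, and let $C^*$ be a minimum $\sigma$-feasible set. By trying all vertices and keeping the smallest output, we may assume that we know some $x\in C^*$. Put $h=d(\cdot,x)$.

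The idea is to replace all the fires by a single fire starting at $x$. Call a trip *timely* if $t(z)<2\kappa h(z)$ throughout. For each $\{x\}$-trapped pair $q=(s,v)$, let $A'_q$ be the set of vertices reachable by a timely trip leaving $v$ at time $2\kappa h(s)$. Let $\mathcal A$ be the family of these sets.

**Claim 3.** *The set $C^*\setminus\{x\}$ hits $\mathcal A$. Conversely, if $D$ hits $\mathcal A$, then $D\cup\{x\}$ is $\sigma/15$-feasible.*

On an admissible trip for a trapped pair $q=(s,v)$, condition (5) gives
$$2\kappa h(s)+t(z)\le2\kappa h(s)+\kappa d(s,z)<2\kappa h(z).$$
So $A_q\subseteq A_q'$. Also $x\notin A'_q$, because $h(x)=0$. This proves the first statement.

For the second, consider any pair $(s,v)$. If it is trapped, take its timely trip to $D$ and shift the departure to time $0$. The shifted trip satisfies $t(z)<2\kappa(h(z)-h(s))\le2\kappa d(s,z)$. If the pair is not trapped, take an admissible trip to an outlet and then a shortest path to $x$. By Lemma 6, this trip satisfies $t(z)\le(4\kappa+3)d(s,z)$. Lemma 1 with $\lambda=4\kappa+3$ concludes, since $8\kappa+7\le15\kappa$.

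**Claim 4.** *The family $\mathcal A$ satisfies the locality condition.*

We may assume that $W=W_1\cup W_2$ is nonempty. Let $T(z)$ be the supremum of the real times, possibly negative, at which a timely trip to $W$ can leave $z$. Such a trip exists exactly for the departure times below $T(z)$. We have $T(z)=2\kappa h(z)$ for $z\in W$, and
$$T(z)=\min\Bigl\{2\kappa h(z),\ \max_{y:\,zy\in E}\bigl(T(y)-\ell_{zy}\bigr)\Bigr\}\qquad\text{for }z\notin W.$$

For $z\notin W$, choose a maximizing $y$ as the parent of $z$. Then $T(y)>T(z)$, so this defines a spanning forest of $G$ rooted at $W$. A trip that leaves $z$ before time $T(z)$ and follows the parents is timely.

Contract every tree to its root, and keep only the edges between $W_1$ and $W_2$. The resulting graph is bipartite and planar.

Suppose that $A'_q$, where $q=(s,v)$, meets both sides. By symmetry, assume that the root of $v$ lies in $W_1$. Take a timely trip from $v$ to $W_2$ leaving at time $2\kappa h(s)$. It visits each of its vertices $z$ before time $T(z)$, because the rest of the trip is timely. Following the parents from $z$ shows that the root of $z$ lies in $A'_q$.

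Along the trip, the roots start in $W_1$ and end in $W_2$. So some edge of the trip joins a tree rooted in $W_1\cap A'_q$ to a tree rooted in $W_2\cap A'_q$. This proves Claim 4.

Local search now gives a hitting set $D$ of $\mathcal A$ with $|D|\le(1+\varepsilon)(|C^*|-1)$, and we return $D\cup\{x\}$. ∎

## 5. Conclusion

When the fire spreads, the optimal number of shelters for the speed $\sigma$ can be matched in polynomial time up to a speed of order $\sigma^2$, and no further unless $\mathrm P=\mathrm{NP}$. Below this threshold, the worst evacuation radius is also approximable within an absolute constant, for arbitrary lengths. In the uniform case, disjoint escape regions then take over the role of the minimal articulation components, with an error of one shelter. Above the threshold they give no bound at all.

Three questions remain open. The constants $1/24$ and $16$ are far apart. The ratio of Corollary 3 does not depend on the degrees, but it depends on $\sigma$ and needs lengths in $[\ell,2\ell]$; we do not know whether either limitation is necessary. Finally, Theorem 3 does not control the evacuation time, and it would be useful to have a planar result that does so with exactly $p$ shelters.

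## References

- Chakrabarty, D., Conroy, J., Sarkar, A., 2025. Clustering in varying metrics. arXiv:2510.07860.
- Chaudhuri, S., Garg, N., Ravi, R., 1998. The $p$-neighbor $k$-center problem. *Information Processing Letters* 65, 131–134.
- Cohen-Addad, V., Klein, P.N., Mathieu, C., 2019. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. *SIAM Journal on Computing* 48, 644–667.
- Demange, M., Gabrel, V., Haddad, M.A., Murat, C., 2020. A robust $p$-Center problem under pressure to locate shelters in wildfire context. *EURO Journal on Computational Optimization* 8, 103–139.
- Demange, M., Haddad, M.A., Murat, C., 2018. The probabilistic $k$-center problem. *CEUR Workshop Proceedings* 2146.
- Demange, M., Haddad, M.A., Murat, C., 2020. Hardness and approximation of the Probabilistic $p$-Center problem under Pressure. arXiv preprint.
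- Finbow, S., MacGillivray, G., 2009. The Firefighter problem: a survey of results, directions and questions. *Australasian Journal of Combinatorics* 43, 57–77.
- Hochbaum, D.S., Shmoys, D.B., 1985. A best possible heuristic for the $k$-center problem. *Mathematics of Operations Research* 10, 180–184.
- Kalyanasundaram, B., Pruhs, K., 2000. Speed is as powerful as clairvoyance. *Journal of the ACM* 47, 617–643.
- Mustafa, N.H., Ray, S., 2010. Improved results on geometric hitting set problems. *Discrete & Computational Geometry* 44, 883–895.
- Plesník, J., 1987. A heuristic for the $p$-center problem in graphs. *Discrete Applied Mathematics* 17, 263–268.
- Raz, R., Safra, S., 1997. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *Proceedings of STOC*, 475–484.
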